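# Minimal consensus dimension for the distributed outer approximation of the intersection of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance intersection covers the intersection of $N$ ellipsoids in $\mathbb R^n$ using a weighted sum of their information matrices. The protocol of Aldana-López et al. finds the optimal weights by running consensus on $n(n+1)/2+1$ scalars. We determine what can be achieved with $m$ scalars, even when each agent is asked only for its own weight. We consider anonymous time-invariant protocols with continuous messages and arbitrary memory, whose guarantee holds from a compact convex set of initial states that an isolated agent need not leave. For $n\ge2$ and $N\ge3$, exactly $n(n+1)/2$ scalars are needed to optimize the volume or the covariance trace. Below this threshold, let $k$ be the largest integer with $k(k+1)/2\le m$. Let $\nu=\min\{N,\kappa\}$, where the eigenvalues of the matrices lie in $[1,\kappa]$. Up to factors depending only on $n$, the best worst-case determinant ratio is $\nu^{n-k}$. The best trace ratio is $\nu$, the same order as with no communication. If agents have identifiers, order $n^2$ scalars are still needed to approach the optimal volume.

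## I. Introduction

Covariance intersection (CI) is a standard way to fuse estimates whose correlations are unknown [3]. Its weights are chosen to make an ellipsoid covering the sensors' common uncertainty region as small as possible. In a network, this choice couples the matrices of all the sensors. Aldana-López, Sebastián, Aragüés, Montijano and Sagüés [1] distribute it by combining a gradient flow with dynamic consensus on the fused information matrix and on the sum of the weights. Their discrete-time algorithm [2] also exchanges full matrices. Thus, messages of order $n^2$ are used to select one number per agent.

Cheaper exchanges have long been sought. Fast CI computes weights from the traces of the covariances [4], and dimension-reduced fusion transmits projections of the estimates [5]. These works design particular summaries. They leave open whether some other summary, possibly nonlinear and refined by feedback, could replace the matrix. We know of no earlier lower bound on the message dimension needed for CI weights.

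Message dimension has been studied in other settings. Hurwicz [6] and Mount and Reiter [7] bound it for resource allocation by exchanging agents between environments that share an equilibrium message. Abelson [8] and Luo and Tsitsiklis [9] treat the exact evaluation of smooth and algebraic functions. Topological arguments give approximate versions for nonlinear widths [10], [11] and for sum-pooling networks [12]. We borrow the exchange argument from [6], [7], the use of symmetric executions from Angluin [13], and the principle behind Urysohn width [10]. The additional difficulty here is to count the directions in which one sensor is poor and others with the same message are good, since that count governs the volume.

We obtain this count exactly and match it with a convergent protocol. In the class defined below, one consensus variable of [1] can be removed and no second one can. With fewer variables, the exponent of the volume loss improves only when $m$ reaches a triangular number. At those values, averaging a fixed principal block of the matrices attains the best exponent.

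**Notation:** $\mathbb S^n$ is the space of real symmetric matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$ and dimension $d=n(n+1)/2$. We put $D=d+1$, so $D\le n^2$ for $n\ge2$. The norm $\|\cdot\|$ is the operator norm, and logarithms are natural.

## II. Problem statement

Agent $i\in\{1,\dots,N\}$ holds an information matrix $A_i=P_i^{-1}$ in

$$\mathcal K=\{A\in\mathbb S^n: I\preceq A\preceq\kappa I\},\qquad \kappa>1.$$

After scaling, this is the matrix bound in [1, Assumption 1]. The agent must produce a weight $w_i\ge0$, denoted $x_i^2$ in [1]. Set

$$s=\frac1N\sum_i w_i,\qquad Q=\frac1N\sum_i w_iA_i .$$

If $s\le1$, the ellipsoid $\{z:z^\top Qz\le1\}$ covers the intersection of the ellipsoids $\{z:z^\top A_iz\le1\}$. For the size measures labeled $\mu=1,2$ in [1], define the losses

$$L_1=\max_{Q^*}\frac{\det Q^*}{\det Q},\qquad L_2=\max_{Q^*}\frac{\operatorname{tr}Q^{-1}}{\operatorname{tr}(Q^*)^{-1}},$$

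where $Q^*$ ranges over the convex hull of the $A_i$. Both are infinite if $Q$ is singular, and both are at least one if $s\le1$. The volume ratio is $\sqrt{L_1}$.

A *protocol with $m$ consensus variables* has the form

$$\dot\xi_i\in F(\xi_i,A_i,y),\qquad y=\frac1N\sum_j h(\xi_j,A_j)\in\mathbb R^m,\qquad w_i=W(\xi_i,A_i,y). \tag{1}$$

The local state $\xi_i$ has any finite dimension. The maps $F,h,W$ may depend on $n,N,\kappa$, but are the same for all agents. Exact averages are supplied for free, and no agent has to learn $Q$.

**Assumption 1.** The map $h$ is continuous, and $F$ is upper semicontinuous with nonempty compact convex values. There is a nonempty compact convex set $X$ of initial states such that:

1. for every $\xi\in X$ and $A\in\mathcal K$, the set $F(\xi,A,h(\xi,A))$ meets the tangent cone of $X$ at $\xi$;
2. for all matrices in $\mathcal K$, every solution starting in $X^N$ exists for all time and satisfies $\limsup_{t\to\infty}s(t)\le1$.

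Set values allow for discontinuous laws. Condition 1 says that an isolated agent can remain in $X$; agents in a general network may leave it.

For example, the ideal dynamics of [1] slide on $s=1$. There they reduce, up to a change of time scale, to

$$\dot x_i=x_i\left(\operatorname{tr}(Q^{-\mu}A_i)-\operatorname{tr}Q^{1-\mu}\right).$$

This law has the form (1), and condition 1 holds for any interval $X=[\underline b,\overline b]$ with $0<\underline b\le1\le\overline b$.

The *worst-case loss* of a protocol is the supremum of $\limsup_{t\to\infty}L_\mu$ over all matrices in $\mathcal K$ and all solutions starting in $X^N$. Our goal is to find $R_\mu(m)$, the infimum of this quantity over protocols with $m$ consensus variables that satisfy Assumption 1.

## III. Outer ellipsoid computation with $m$ consensus variables

We first describe the protocol that gives the upper bounds. Fix $1\le k\le n$, and let $B_i$ be the leading $k\times k$ block of $A_i$. Take $X=[0,N]$ and $h(\xi_i,A_i)=\xi_iB_i$. The average $Y$ then has $k(k+1)/2$ independent entries. For $p\in[0,1]$, let

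$$\dot\xi_i=\operatorname{clip}_{[0,N]}(\xi_i+g_i-1)-\xi_i,\qquad w_i=(1-p)\xi_i+p, \tag{2}$$

where

$$g_i=\frac{\operatorname{tr}(Y^{-1}B_i)}{k}\quad(\mu=1),\qquad g_i=\frac{\operatorname{tr}(Y^{-2}B_i)}{\operatorname{tr}Y^{-1}}\quad(\mu=2).$$

When $Y=0$, the clipped value is defined to be $N$. The consensus inputs have bounded derivatives, as the exact dynamic consensus of [1] requires. The sum of the weights is never transmitted.

One of our bounds involves Specht's ratio [14],

$$S(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}>1 .$$

**Theorem 1.** *Let $n\ge2$, $N\ge3$, $\kappa>1$ and $\nu=\min\{N,\kappa\}$.*

*(a) For $\mu\in\{1,2\}$, $R_\mu(m)=1$ if and only if $m\ge n(n+1)/2$.*

*Now suppose $m<n(n+1)/2$. Let $k\ge0$ be the largest integer with $k(k+1)/2\le m$, and put $r=n-k$.*

*(b) For the volume,*

$$\left(\frac{\nu}{5n^4}\right)^{r}\le R_1(m)\le(en\nu)^{r}.$$

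*(c) If $N>D$, then also*

$$\left(1+\frac{D\kappa}{N}\right)^{-n}S(\kappa)^{r}\le R_1(m)\le\kappa^{r}.$$

*(d) For the covariance trace,*

$$\frac{\nu}{2n^4}\le R_2(m)\le\nu .$$

Parts (b) and (d) give the exact exponents of $\nu$. Part (c) removes the factors depending on $n$ in large networks. As $N\to\infty$, each of the $r$ missing dimensions costs between $(\kappa-1)/(e\log\kappa)$ and $\kappa$.

Anonymity is used for the sharp thresholds, but the order $n^2$ does not depend on it.

**Theorem 2.** *Let $n\ge2$ and $N\ge3$, and allow each agent its own $F_i,h_i,W_i,X_i$. Keep Assumption 1, with condition 1 replaced by the following: whenever all agents hold the same matrix, the joint right-hand side meets the tangent cone of $\prod_iX_i$ at each of its points. If $3m<(k+1)(k+2)/2$ for an integer $0\le k<n$, the worst-case value of $L_1$ is at least*

$$\exp\left(\frac{(n-k)^2\log^2S(\kappa)}{72\,n\kappa^2}\right).$$

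In particular, if $m\le n^2/24$, the worst-case volume ratio is exponential in $n$ for each fixed $\kappa>1$.

**Remark 1.** The proof of Theorem 1 produces a state at rest in which all agents inject the same value. Its lower bounds therefore hold on every graph, and for every consensus filter that returns the common input in that situation. The filter of [1], with its auxiliary variables at zero, is one of these. The state at rest may be unstable, so we make no claim about randomly initialized protocols.

**Remark 2.** A clock lets agents send a matrix one entry at a time, which saves variables at the cost of rounds. Consider an anonymous protocol with finitely many rounds, in which each message is a continuous function of the local matrix and the earlier averages, and the final weights satisfy $s\le1$. The lower bounds of Theorem 1 hold for it too, with $m$ the *total* number of scalars averaged. This is shown after Lemma 1.

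### A. Application to sensor fusion

The weights $\lambda_i=w_i/N$ enter the CI fusion rule, and $Q^{-1}$ is the resulting covariance bound. Theorem 1 shows that the three size measures of [1] have different communication needs.

- For $\mu=0$, which maximizes $\operatorname{tr}Q$, one variable suffices. Use (2) with $k=1$, $p=0$ and $B_i=\operatorname{tr}A_i$.
- For $\mu=1$, the worst-case loss decreases in steps as $m$ grows.
- For $\mu=2$, one missing variable is enough to lose the whole worst-case advantage over equal weights, up to the factor $2n^4$.

## IV. Analysis

We first turn a protocol into a relation between matrices and messages. We then show that a low-dimensional message must be shared by very different matrices. Finally, we analyze (2) and prove the theorems.

**Definition 1.** A compact set $\mathcal Z\subset\mathcal K\times\mathbb R^m$ is *essential* if, for every continuous $V:\mathcal K\times\mathbb R^m\to\mathbb S^n$, some $(A,y)\in\mathcal Z$ satisfies

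$$\langle V(A,y),A'-A\rangle\le0\qquad\text{for all }A'\in\mathcal K. \tag{3}$$

Its *fibers* are the sets $\mathcal Z_y=\{A:(A,y)\in\mathcal Z\}$.

**Proposition 1** [15, Theorem 3.2.1]. *Let $G$ be an upper semicontinuous map with nonempty compact convex values on a nonempty compact convex set $\mathcal C\subset\mathbb R^l$. If $G(z)$ meets the tangent cone of $\mathcal C$ at every $z\in\mathcal C$, then $0\in G(z)$ for some $z\in\mathcal C$.*

**Lemma 1.** *Under Assumption 1, the set*

$$\mathcal Z=\{(A,h(\xi,A)):A\in\mathcal K,\ \xi\in X,\ 0\in F(\xi,A,h(\xi,A))\}$$

*is essential. If $A_1,\dots,A_N$ lie in one fiber, the network holding them has a constant solution in $X^N$ with*

$$Q\preceq\frac1N\sum_iA_i. \tag{4}$$

*Proof.* Compactness follows because $F$ has a closed graph. Let $\Pi$ be the Euclidean projection onto $\mathcal K$. Apply Proposition 1 on $\mathcal K\times X$ to

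$$(A,\xi)\mapsto\big\{\Pi\big(A+V(A,y)\big)-A\big\}\times F(\xi,A,y),\qquad y=h(\xi,A).$$

A zero gives $(A,y)\in\mathcal Z$ with $A=\Pi(A+V(A,y))$, which is (3).

Now let $A_i\in\mathcal Z_y$ for all $i$, and choose states $\xi_i$ that witness this. If all $N$ agents hold $A_i$ and start at $\xi_i$, there is a constant solution. Condition 2 then gives $W(\xi_i,A_i,y)\le1$.

Next give agent $i$ the pair $(\xi_i,A_i)$. Every agent injects $y$, so the average is $y$ and every agent can remain at rest. All weights are at most one, which proves (4). ∎

For the protocols of Remark 2, let $y(A)$ list the averages obtained when all agents hold $A$. This map is continuous, so its graph is essential by Brouwer's theorem. Suppose all matrices of a network have the same $y(A)$. By induction on the rounds, each agent sends and receives exactly what it would among its own copies. It therefore outputs a weight of at most one, and (4) holds. The lower bounds of Theorem 1 use nothing else about the protocol.

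The next lemma is a version of the classical width bound for a convex body. It handles exact optimality and the trace.

**Lemma 2.** *Let $\mathcal Z$ be essential and $m<d$. Every interior point $A^\circ$ of $\mathcal K$ is a convex combination of $D$ matrices in $\mathcal Z_y\cap\partial\mathcal K$, for some $y$.*

*Proof.* Suppose not. By Carathéodory's theorem and separation, for each $y$ there is $c\in\mathbb S^n$ with $\langle c,A-A^\circ\rangle>0$ on $\mathcal Z_y\cap\partial\mathcal K$. Since $\mathcal Z$ is compact, the same $c$ works for all nearby $y$. A partition of unity gives a smooth map $c:\mathbb R^m\to\mathbb S^n$ such that

$$\langle c(y),A-A^\circ\rangle>0\qquad\text{whenever }(A,y)\in\mathcal Z,\ A\in\partial\mathcal K .$$

The image of $c$ has measure zero because $m<d$. By compactness, we can choose $E$ outside this image and so small that the inequality still holds with $c(y)-E$ in place of $c(y)$.

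Apply (3) to $V=E-c(y)$. If the resulting $A$ is on the boundary, the choice $A'=A^\circ$ contradicts the strict inequality. If $A$ is interior, then $V=0$, contradicting the choice of $E$. ∎

The following result is the main step. It counts the directions that $m$ variables cannot control.

**Lemma 3.** *Let $\mathcal Z$ be essential, $0\le k<n$, $m<(k+1)(k+2)/2$ and $r=n-k$. For every $a>0$ there are matrices $A_0,A_1,\dots,A_D$ in one fiber, a convex combination $\bar A$ of $A_1,\dots,A_D$, and a matrix $M\in\mathcal K$ such that:*

1. *$M\preceq\bar A$ and $\operatorname{tr}(M^{-1}A_0)\le n$;*
2. *at least $r$ eigenvalues of $M^{-1}A_0$ lie outside the open interval $(a,a\kappa)$.*

*Proof.* Fix $0<\epsilon<\min\{1,\kappa-1\}$ and put $\kappa'=\kappa-\epsilon$.

*Step 1: a continuous center for the fibers.* Fibers can jump as $y$ varies, so we blend neighboring ones. Define

$$\mathcal M(y)=\operatorname{conv}\left\{I+\max\left\{0,1-\frac{|y-y'|}{\epsilon}\right\}(A-I):(A,y')\in\mathcal Z\right\}.$$

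This compact convex subset of $\mathcal K$ depends continuously on $y$ in the Hausdorff metric, and it contains $\mathcal Z_y$. Since $\log\det$ is strictly concave, it has a unique maximizer $M(y)$ on $\mathcal M(y)$, and $M(y)$ is continuous. The first-order optimality condition, as in [16], gives

$$\operatorname{tr}(M(y)^{-1}A)\le n\qquad\text{for all }A\in\mathcal Z_y. \tag{5}$$

Choose a smooth $C:\mathbb R^m\to\mathbb S^n$ with $\|C(y)-M(y)\|\le\epsilon$ for all $y$. Then $C(y)\succ0$.

*Step 2: rounding to the center.* Define the continuous function

$$\varphi(b)=\begin{cases}b,&0<b\le a,\\ a,&a\le b\le a\kappa',\\ b/\kappa',&b\ge a\kappa'.\end{cases}$$

Writing $C=C(y)$, set

$$T(A,y)=C^{1/2}\,\varphi\big(C^{-1/2}AC^{-1/2}\big)\,C^{1/2}.$$

This map is continuous. Since $b/\kappa'\le\varphi(b)\le b$,

$$A/\kappa'\preceq T(A,y)\preceq A. \tag{6}$$

Moreover, the rank of $T(A,y)-aC(y)$ equals the number of eigenvalues of $C(y)^{-1}A$ outside $[a,a\kappa']$.

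*Step 3: a generic target.* Symmetric matrices of rank $j$ form a manifold of codimension $(n-j)(n-j+1)/2$ in $\mathbb S^n$. For $j\le r-1$, this codimension is at least $(k+1)(k+2)/2>m$. Hence

$$\{aC(y)+E:y\in\mathbb R^m,\ E\in\mathbb S^n,\ \operatorname{rank}E\le r-1\}$$

is a finite union of smooth images of manifolds of dimension less than $d$, and has measure zero. Choose $H$ outside it with

$$I\prec H\prec(\kappa/\kappa')I .$$

*Step 4: the target is attained.* Apply (3) to $V=H-T$, obtaining $(A_0,y)\in\mathcal Z$.

Suppose $A_0$ has a unit eigenvector $v$ with eigenvalue $\kappa$. Then $A_0-\eta vv^\top\in\mathcal K$ for small $\eta>0$, so (3) gives $v^\top Hv\ge v^\top Tv$. However, (6) gives $v^\top Tv\ge\kappa/\kappa'>v^\top Hv$.

Similarly, suppose $v$ has eigenvalue $1$. Testing (3) with $A_0+\eta vv^\top$ gives $v^\top Hv\le v^\top Tv\le1$, which is again impossible.

Thus $A_0$ is interior, and $T(A_0,y)=H$. By Steps 2 and 3, at least $r$ eigenvalues of $C(y)^{-1}A_0$ lie outside $[a,a\kappa']$.

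*Step 5: the limit.* By Carathéodory's theorem, $M(y)$ is a convex combination of $D$ generators of $\mathcal M(y)$. A generator with $|y-y'|<\epsilon$ is bounded above by its matrix $A$. Every other generator equals $I\preceq A_0$. Therefore

$$M(y)\preceq\sum_{j=1}^D\theta_jA_j,\qquad (A_j,y_j)\in\mathcal Z,\quad|y_j-y|\le\epsilon,$$

for some convex coefficients $\theta_j$. Let $\epsilon\to0$ along a sequence on which $y$, $M(y)$, $A_0$ and all $A_j,\theta_j$ converge. Since $\mathcal Z$ is closed, the limits of $A_0,\dots,A_D$ lie in one fiber. Inequality (5) gives item 1. Continuity of the ordered eigenvalues gives item 2. ∎

**Lemma 4.** *For $a=\log\kappa/(\kappa-1)$, the matrices of Lemma 3 satisfy $\det\bar A\ge S(\kappa)^r\det A_0$.*

*Proof.* The function $\ell(b)=b-1-\log b$ is nonnegative, decreases on $(0,1]$ and increases on $[1,\infty)$. We have $a<1<a\kappa$ and $\ell(a)=\ell(a\kappa)=\log S(\kappa)$. Let $b_1,\dots,b_n$ be the eigenvalues of $M^{-1}A_0$. Since $\sum_lb_l\le n$,

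$$\log\frac{\det\bar A}{\det A_0}\ge-\sum_l\log b_l\ge\sum_l\ell(b_l)\ge r\log S(\kappa).\qquad∎$$

We now turn to the protocol. Let $\Phi(Y)=(\det Y)^{1/k}$ for $\mu=1$, and $\Phi(Y)=1/\operatorname{tr}Y^{-1}$ for $\mu=2$.

**Lemma 5.** *Protocol (2) satisfies Assumption 1. From every initial state in $[0,N]^N$, the vector $\xi/N$ approaches the set of maximizers of $\Phi(\sum_i\lambda_iB_i)$ over the probability simplex.*

*Proof.* The function $\Phi$ is concave and homogeneous of degree one. Hence

$$g_i=\frac{\langle\nabla\Phi(Y),B_i\rangle}{\Phi(Y)}\ge\frac{\Phi(B_i)}{\Phi(Y)} .$$

The average $Y$ is either zero or positive definite, and the clipped value equals $N$ near $Y=0$. So the law is locally Lipschitz, keeps each state in $[0,N]$, and leaves $\xi=0$ immediately.

For $\xi\ne0$, consider the concave function

$$U(\xi)=\log\Phi(Y)-\frac1N\sum_i\xi_i,\qquad \frac{\partial U}{\partial\xi_i}=\frac{g_i-1}{N}.$$

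The projection inequality gives $(g_i-1)\dot\xi_i\ge\dot\xi_i^2$, so $\dot U\ge\sum_i\dot\xi_i^2/N$. The superlevel sets of $U$ in the box are compact and avoid zero. By LaSalle's principle, $\xi$ approaches the set of rest points, which are the maximizers of $U$ on the box.

Write $\xi=\rho N\lambda$ with $\rho>0$ and $\lambda$ in the simplex. Then

$$U=\log\rho-\rho+\log\Phi\Big(\sum_i\lambda_iB_i\Big).$$

This is maximal exactly when $\rho=1$ and $\lambda$ is optimal, and all such points lie in the box. In particular, $s(t)\to1$. ∎

**Proof of Theorem 1.**

*Upper bounds.* For $m\ge d$, Lemma 5 with $k=n$ and $p=0$ gives loss one for both criteria.

Let $Q_u=\frac1N\sum_iA_i$. Every convex combination $Q^*$ satisfies $Q^*\preceq NQ_u$ and $Q^*\preceq\kappa I\preceq\kappa Q_u$, so

$$Q_u\succeq Q^*/\nu. \tag{7}$$

Equal weights therefore give $L_2\le\nu$ and $L_1\le\nu^n$. This proves the upper bound in (d), and those in (b) and (c) when $k=0$.

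For $1\le k<n$, run (2) with $\mu=1$, and let $Q^*$ have maximal determinant. By Lemma 5, every limit point of $Q(t)$ has the form

$$Q=(1-p)Q_b+pQ_u,$$

where $Q_b$ is a convex combination whose leading block has maximal determinant. Write $Q_{11}$ for the leading block and $Q/Q_{11}$ for its $r\times r$ Schur complement. The Schur complement is monotone and homogeneous, so (7) gives

$$\det Q=\det Q_{11}\,\det(Q/Q_{11})\ge(1-p)^k\det Q^*_{11}\cdot\left(\frac p\nu\right)^r\det(Q^*/Q^*_{11}).$$

Take $p=r/n$. Since $(k/n)^k\ge e^{-r}$, we get $L_1\le(en\nu)^r$. Taking $p=0$ and using $Q\succeq I\succeq Q^*/\kappa$ for the Schur complement gives $L_1\le\kappa^r$.

For the lower bounds, fix any protocol with $m<d$, and let $\mathcal Z$ be as in Lemma 1. By (4), a network drawn from one fiber has loss at least that of equal weights. Note that $m<(k+1)(k+2)/2$ by the choice of $k$.

*Part (a).* Apply Lemma 2 to $A^\circ=\frac{1+\kappa}2I$. Every boundary point of $\mathcal K$ is at distance $(\kappa-1)/2$ from $A^\circ$. Hence some fiber contains $A,A'$ with $\|A-A'\|\ge(\kappa-1)/2$.

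Form the two networks in which $A'$ is held by $1$ and by $N-1$ agents, and $A$ by the rest. They have the same optimum, which is unique because $-\log\det Q$ and $\operatorname{tr}Q^{-1}$ are strictly convex. Their equal-weight averages differ because $N\ge3$. So the larger of the two equal-weight losses exceeds one. It is continuous in $(A,A')$, and by compactness it is bounded away from one independently of the protocol.

*Part (b).* We may assume $\nu>5n^4$, since otherwise the bound is at most one. Apply Lemma 3 with $a=n/\kappa$. The eigenvalues of $M^{-1}A_0$ are positive with sum at most $n$, so each is smaller than $n=a\kappa$. Thus at least $r$ of them are at most $n/\kappa$.

Put $\Sigma=\frac1D\sum_{j=1}^DA_j$. Since $D\Sigma\succeq\bar A\succeq M$, the min-max principle shows that at least $r$ eigenvalues $\sigma_l$ of $A_0^{-1}\Sigma$ are at least $\kappa/(nD)$.

Give $A_1,\dots,A_D$ to one agent each, and $A_0$ to the rest. Set $q=D/N$ and $p=r/n$, so that $q\le p$. The equal-weight average is $(1-q)A_0+q\Sigma$, while $(1-p)A_0+p\Sigma$ is feasible. Therefore

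$$L_1\ge\prod_{l=1}^n\frac{1-p+p\sigma_l}{1-q+q\sigma_l}.$$

Every factor is at least $1-p$. Each of the $r$ factors with $\sigma_l\ge\kappa/(nD)$ is at least

$$\frac{p}{1/\sigma_l+q}\ge\frac{\nu}{n(n+1)D}\ge\frac{2\nu}{3n^4}.$$

Using $(1-p)^k\ge e^{-r}$ and $3e/2<5$ proves the bound.

*Part (c).* Form the same network from the matrices of Lemma 4. Since $A_j\preceq\kappa A_0$, its equal-weight average is at most $(1+D\kappa/N)A_0$. The matrix $\bar A$ is feasible and has determinant at least $S(\kappa)^r\det A_0$. The bound follows.

*Part (d).* We may assume $\nu>2n^4$. Apply Lemma 2 to $A^\circ=\frac{\kappa}{2n}I$, obtaining boundary matrices $A_1,\dots,A_D$. They cannot all have the eigenvalue $\kappa$, because $\operatorname{tr}A^\circ<\kappa$. So one of them, say $A_1$, has a unit eigenvector $v$ with eigenvalue $1$.

Give the other $d$ matrices to one agent each, and $A_1$ to the rest. By (4),

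$$\operatorname{tr}Q^{-1}\ge\frac1{v^\top Qv}\ge\frac1{1+d\kappa/N}.$$

The optimal trace is at most $\operatorname{tr}(A^\circ)^{-1}=2n^2/\kappa$. Hence

$$L_2\ge\frac1{2n^2(1/\kappa+d/N)}\ge\frac{\nu}{2n^2D}\ge\frac{\nu}{2n^4}.\qquad∎$$

**Proof of Theorem 2.** Split the agents into three nonempty groups. For each state at rest in $\prod_iX_i$ of a network in which everyone holds $A$, record $A$ and the three group sums of the messages. Proposition 1, applied on $\mathcal K\times\prod_iX_i$ as in Lemma 1, shows that these records form an essential subset of $\mathcal K\times\mathbb R^{3m}$.

Put $r=n-k$. Lemma 4 gives

$$\operatorname{tr}(A_0^{-1}\bar A)-n\ge\log\det(A_0^{-1}\bar A)\ge r\log S(\kappa).$$

Thus the fiber of $A_0$ contains a matrix $A'$ for which the eigenvalues $\sigma_l\le\kappa$ of $A_0^{-1}A'$ satisfy $\sum_l(\sigma_l-1)\ge r\log S(\kappa)$. Let $\psi(t)=\log\det((1-t)A_0+tA')$. By Cauchy–Schwarz, for $t\in[0,1]$,

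$$-\psi''(t)=\sum_l\frac{(\sigma_l-1)^2}{(1-t+t\sigma_l)^2}\ge\Gamma:=\frac{r^2\log^2S(\kappa)}{n\kappa^2}.$$

Each group may take its matrix and states from either of the two networks at rest. The average message is unchanged, so all eight combinations are at rest.

Let $u_g$ and $u'_g$ be the sums of $w_i/N$ over group $g$ in the two networks. Condition 2 implies $\sum_g\max\{u_g,u'_g\}\le1$. Choose $t_g\ge\max\{u_g,u_g'\}$ with $\sum_gt_g=1$. Some group has $t:=t_g\le1/3$.

If only this group holds $A'$, then $\log\det Q\le\psi(t)$. If only the other two hold $A'$, then $\log\det Q\le\psi(1-t)$. In both networks the value $\psi(1/2)$ is feasible, and strong concavity gives

$$\psi(1/2)-\min\{\psi(t),\psi(1-t)\}\ge\frac{\Gamma}{8}(1-2t)^2\ge\frac{\Gamma}{72}.\qquad∎$$

## V. Numerical examples

The values in this section are exact calculations. Table I specializes Theorem 1 to ellipsoids in $\mathbb R^3$, for which [1] uses seven variables. Five variables give the same order of volume loss as three, and the same order of trace loss as none.

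| $m$ | $0$ | $1,2$ | $3,4,5$ | $\ge6$ |
|---|---|---|---|---|
| $R_1(m)$ | $\Theta(\nu^3)$ | $\Theta(\nu^2)$ | $\Theta(\nu)$ | $1$ |
| $R_2(m)$ | $\Theta(\nu)$ | $\Theta(\nu)$ | $\Theta(\nu)$ | $1$ |

*Table I. Best worst-case losses for $n=3$.*

To see a shared message explicitly, take $n=2$, $\kappa=101$, $N=100$ and

$$A_\pm=\begin{pmatrix}51&\pm50\\ \pm50&51\end{pmatrix}.$$

These matrices have the same diagonal, trace and determinant, and so do their inverses. An anonymous deterministic rule that sees only such summaries, including fast CI [4], weights them equally. Suppose 99 agents hold $A_+$ and one holds $A_-$. The equal-weight average has eigenvalues $100$ and $2$, while the optimum is $51I$. Both losses equal $2601/200\approx13$. Changing the summaries may separate this pair, but Lemmas 2 and 3 show that other matrices will then share a message.

For the block protocol (2), let one agent hold $\operatorname{diag}(I_k,\kappa I_r)$ and all others hold $I$. The state $\xi_1=\dots=\xi_N=1$ is at rest, with

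$$L_1=\left(\frac{\kappa}{1+(\kappa-1)/N}\right)^r\ge\left(\frac\nu2\right)^r .$$

Theorem 1 shows that no choice of nonlinear messages or local memory within Assumption 1 improves this exponent.

## VI. Conclusions

For anonymous protocols satisfying Assumption 1, optimal CI weights for the volume or the covariance trace require exactly $n(n+1)/2$ consensus variables, one fewer than in [1]. Below that number, we found the exact exponent of the worst-case loss for every $m$. It decreases at the triangular numbers for the volume and stays constant for the trace. We have not determined the sharp dependence of the constants on $n$. For agents with identifiers we proved that order $n^2$ variables remain necessary to approach the optimal volume, and the exact trade-off in that case remains open.
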